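# When Shared Inputs Hurt: Minimax Evaluation Design for Law-Invariant Coherent Risk on $L^1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are usually compared on the same inputs. For selection by Expected Shortfall (ES), this practice is known to remove the cost of heavy tails that the models share. We show that for other standard risk measures it can be polynomially worse than independent evaluation, and we identify a design that is safe for all of them.

We treat every law-invariant coherent risk measure that is finite on $L^1$. There are $K\ge8$ candidates and a budget of $N=(K+1)n$ evaluations, with $n/\log K$ large. A reference loss has a bounded $p$th moment, $1<p<2$, and candidate–reference differences are bounded in $L^r$, $r\ge2$. Let $S(m)$ be the minimax regret when all models are evaluated on $m$ shared inputs. Up to constant factors in regret and budget, independent evaluation has regret $(\log K/n)^{\gamma}+S(N)$, where $\gamma<1/2$ is the exponent known for ES. For $r>2$, the best nonadaptive design has regret $\sqrt{\log K/n}+S(N)$. One design attains this for every such risk measure: evaluate all models on $n$ inputs and the reference alone on $N$ more. At $r=2$ this general bound loses a logarithm.

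For expectiles above level $1/2$ and for mean–semideviation, we obtain $S(m)\asymp\sqrt{\log K/m}+m^{-(1-1/p)}$. Independent evaluation then beats shared inputs by a power of $n$ whenever $K$ is a power of $n$. This reversal holds on an open and dense set of the risk measures considered.

## 1 Introduction

An evaluation budget buys two kinds of information. Running several models on one input shows how the models differ. Running a model on a new input shows more of the input distribution. A design that shares all its inputs maximizes the first kind and sees few distinct inputs. We ask how the budget should be divided when losses are heavy tailed.

Zhong (2026) compared the two extreme designs for ES. Suppose the reference loss has a bounded $p$th moment and each candidate differs from it by a variable bounded in $L^r$. With $n$ evaluations per model, shared inputs give minimax regret of order $\sqrt{\log K/n}$. Independent inputs give the slower rate $(\log K/n)^\gamma$. This leaves open whether the advantage of sharing is a general principle or a property of ES, and whether a third design can beat both.

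We answer both questions for law-invariant coherent risk measures on $L^1$. Let $N=(K+1)n$, and let $S(m)$ be the minimax regret from $m$ fully evaluated inputs. For $K\ge8$, $r>2$ and large $n/\log K$, up to constant factors in regret and budget,

$$
\begin{aligned}
\text{shared inputs:}&\quad S(n),\\
\text{independent inputs:}&\quad (\log K/n)^{\gamma}+S(N),\\
\text{best nonadaptive design:}&\quad \sqrt{\log K/n}+S(N).
\end{aligned}\tag{1}
$$

The last two lines involve $S(N)$, the regret of an experiment that costs $K+1$ times the budget. We prove them by simulating that larger experiment. The simulation does not use the risk measure, and its output can be passed to any selector. It therefore yields optimality even when neither $S$ nor an optimal selector is known.

We then compute $S$ for two classes. If a risk measure rewards diversification between an ordinary loss and a rare catastrophe, then a catastrophe common to all models can change their ranking. A selector must see enough distinct inputs to detect it, and full sharing sees too few. Expectiles and mean–semideviation are of this type, while ES is not. Under a regularity condition on the risk measure, this property determines exactly whether sharing is rate optimal for all $K$.

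## 2 Evaluation Experiments

Let $L_1,\dots,L_K$ be the candidate losses and $L_0$ the reference loss on a random input. Write $P$ for their joint law and $P_j$ for its marginals.

**Risk measures.** Throughout, a *risk measure* is a map $\rho:L^1\to\mathbb R$ on an atomless probability space that is law invariant and coherent. Coherent means monotone, translation equivariant, positively homogeneous and subadditive (Artzner et al., 1999). Such a map is continuous (Ruszczyński & Shapiro, 2006), so for some $\Lambda\ge1$,

$$|\rho(X)-\rho(Y)|\le\Lambda\,\mathbb E|X-Y|.$$

Let $Q_X$ be the lower quantile function of $X$. The representation of Kusuoka (2001) states that

$$\rho(X)=\sup_{\varphi\in\Phi}\rho_\varphi(X),\qquad \rho_\varphi(X):=\int_0^1Q_X(u)\varphi(u)\,du,\tag{2}$$

where $\Phi$ is a set of *spectra*, meaning nondecreasing probability densities on $(0,1)$. Testing on indicators shows that $\varphi\le\Lambda$. We also write $\rho(\mu)$ for the risk of a law $\mu$.

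**Moment assumptions.** Fix $1<p<2$ and $2\le r\le\infty$. Following Zhong (2026), let $\mathcal P$ be the class of joint laws with

$$\|L_0\|_p\le1,\qquad \max_{1\le j\le K}\|L_j-L_0\|_r\le1.\tag{3}$$

By homogeneity, other positive bounds change only constants. The regret of a choice $\hat j$ is $\rho(P_{\hat j})-\min_{j\ge1}\rho(P_j)$. It never exceeds $2\Lambda$.

**Designs.** Consider a table whose rows are independent draws from $P$. One evaluation reveals one entry. The selector knows which entries were revealed but sees no other feature of the inputs. Put $N=(K+1)n$. We use the following minimax expected regrets over $\mathcal P$, allowing randomization.

- $S(m)$ uses $m$ complete rows. Synchronized evaluation has $\mathfrak R_{\rm sync}(n)=S(n)$.
- $\mathfrak R_{\rm ind}(n)$ uses $n$ entries from each column, all in different rows.
- $\mathfrak R_{\rm fix}(n)$ uses the best design that chooses its $N$ entries in advance.
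- $\mathfrak R_{\rm ad}(n)$ uses the best adaptive design with at most $N$ entries. It may return to earlier rows.
- $\mathfrak R_{\rm anc}(n)$ uses the *anchored design*: $n$ complete rows and the reference entry of $N$ further rows. Its cost is $2N$.

## 3 Main Minimax Results

Define

$$a:=p\Big(1-\frac1r\Big),\qquad d:=p+2-\frac{2p}r,\qquad \gamma:=\frac ad,\qquad \kappa:=1-\frac1p.$$

Then $\kappa<\gamma<1/2$.

**Theorem 1 (Rates for every risk measure).** *Let $\rho$ be a risk measure as in Section 2. Put $\ell=\log K$ if $r>2$ and $\ell=\log(Kn)$ if $r=2$. There are $c,C,C_0>0$, depending only on $(\Lambda,p,r)$, such that for $K\ge8$ and $n\ge C_0\log K$,*

$$\mathfrak R_{\rm anc}(n)\le C\big\{\sqrt{\ell/n}+S(N)\big\},\tag{4}$$

$$\mathfrak R_{\rm fix}(n)\ge c\big\{\sqrt{\log K/n}+S(N)\big\},\qquad \mathfrak R_{\rm ad}(n)\ge c\big\{n^{-1/2}+S(N)\big\},\tag{5}$$

*and*

$$\mathfrak R_{\rm ind}(4n)\le C\big\{(\log K/n)^\gamma+S(N)\big\},\tag{6}$$

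$$\mathfrak R_{\rm ind}(n)\ge c\big\{(\log K/n)^\gamma+S(N)\big\}.\tag{7}$$

For $r>2$, the anchored design with twice the budget therefore matches every nonadaptive design up to a constant. It matches every adaptive design up to a factor $O(\sqrt{\log K})$. With bounded differences, its optimality does not depend on the moment class.

**Theorem 2 (Arbitrary reference families).** *Let $\mathcal Q$ be any nonempty set of integrable laws. Replace (3) by $P_0\in\mathcal Q$ and $|L_j-L_0|\le1$. There are universal $c,C,C_0>0$ such that, for $K\ge8$ and $n\ge C_0\log K$,*

$$\mathfrak R_{\rm anc}(n)\le S(N)+C\Lambda\sqrt{\frac{\log K}n},\qquad \mathfrak R_{\rm fix}(n)\ge\max\Big\{S(N),\ \frac c\Lambda\sqrt{\frac{\log K}n}\Big\}.$$

We now return to (3) and make the rates explicit. For bounded $X$, let $H_\pi$ be independent of $X$, equal to $1/\pi$ with probability $\pi$ and to zero otherwise. Define

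$$D_\pm(X):=\lim_{\pi\downarrow0}\big\{\rho(X)+\rho(\pm H_\pi)-\rho(X\pm H_\pi)\big\}\ge0.\tag{8}$$

The limits exist by Lemma 12. We say that $\rho$ *gives credit* if $D_+(X)>0$ or $D_-(X)>0$ for some bounded $X$. We call $\rho$ *regular* if it has a representation (2) such that, for some $C_\Phi<\infty$ and all $\varphi\in\Phi$,

$$|\varphi(u)-\varphi(0+)|\le C_\Phi\sqrt u,\qquad |\varphi(u)-\varphi(1-)|\le C_\Phi\sqrt{1-u}.\tag{9}$$

**Theorem 3 (Explicit rates).** *Let $1<p<2$, $2\le r\le\infty$, $K\ge8$ and $n\ge C_0\log K$, and put $x=\log K/n$. The minimax regrets have the following orders, with constants depending only on $(\rho,p,r)$.*

| Design | $\rho$ regular, no credit | $\rho$ gives credit |
|---|---|---|
| Synchronized | $\sqrt x$ | $\sqrt x+n^{-\kappa}$ |
| Independent | $x^\gamma$ | $x^\gamma+N^{-\kappa}$ |
| Anchored, or best nonadaptive | $\sqrt x$ | $\sqrt x+N^{-\kappa}$ |
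| Best adaptive | $n^{-1/2}$ | $n^{-1/2}+N^{-\kappa}$ |

*The last column needs no regularity, and its entries are upper bounds for every risk measure.*

**Interpretation and scope.** For ES, the first two entries of the middle column are the rates of Zhong (2026). In the last column the order of these two designs reverses. If $K=n^\theta$ with any fixed $\theta>0$, independent evaluation beats synchronization by a power of $n$. If also $(1+\theta)\kappa>\gamma$, anchoring beats both by a power of $n$.

The loss from sharing can be as large as is possible. Suppose $\rho$ gives credit, and let the target regret $\Delta$ be small enough for the given $K$. Synchronization needs order $K\Delta^{-1/\kappa}$ evaluations, while the other designs need order $\Delta^{-1/\kappa}$. The ratio can never exceed $K+1$, because $N$ complete rows can reproduce any design of cost $N$.

## 4 Why Distinct Inputs Matter

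**A shared catastrophe need not cancel.** Compare a sure loss with a gamble of almost equal risk, and add the same rare catastrophe to both. Their difference on each input is unchanged. If $\rho$ gives credit, however, the catastrophe raises the risk of the gamble less, and the ranking can flip. Under (3), an event of probability $1/(2m)$ can contribute order $m^{-\kappa}$ to the mean. A sample of $m$ inputs misses it with probability at least $1/2$.

**Missing entries can be simulated.** Sort the $n$ complete rows by reference loss and cut them into short blocks. Given a new reference loss, find its block and add the clipped differences of a random row from that block. Conditionally on the complete rows, this produces independent rows from a law $\widetilde P$ whose reference marginal is *exactly* $P_0$. The heavy tail is sampled and never estimated.

The law $\widetilde P$ may be far from $P$ in total variation. We show that its marginals are close to the true ones in the stop-loss distance

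$$\operatorname{sl}(\mu,\nu):=\|\Pi_\mu-\Pi_\nu\|_\infty,\qquad \Pi_\mu(t):=\int(y-t)_+\,\mu(dy).$$

This distance controls all risk measures at once. We also show that $\widetilde P$ satisfies (3) up to a constant with high probability. A minimax selector for $N$ complete rows can thus be run on the simulated table.

**Independent records can be paired afterwards.** Pooling the columns gives order $N$ draws from the average marginal, which can serve as a new reference. We estimate the quantile displacement from this average to each candidate and project it onto an $L^r$ ball. This again gives a table of $N$ rows, now with error $(\log K/n)^\gamma$.

**Lower bounds.** A design of cost $N$ touches at most $N$ rows, so its regret is at least $S(N)$. The other terms in Theorem 1 come from perturbing a single candidate.

## 5 Examples

**ES and spectral measures.** The mean, ES and every $\rho_\varphi$ with Lipschitz spectrum are regular. By Lemma 12, a single spectrum gives no credit. Regularity is preserved by finite mixtures and finite maxima, so Theorem 3 classifies all such combinations.

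**Expectiles.** For $\beta\in(1/2,1)$, the expectile $e$ solves $\beta\,\mathbb E(X-e)_+=(1-\beta)\,\mathbb E(e-X)_+$. It is a risk measure (Bellini et al., 2014). Adding $H_\pi$ and letting $\pi\downarrow0$ adds $\beta$ to the left side. For $X=0$, the solution increases by $\beta/(1-\beta)$. For $X=\pm M$ with equal probabilities and $M>\beta/(1-\beta)$, it increases by $2\beta$. Hence $D_+(X)=\beta/(1-\beta)-2\beta>0$.

**Mean–semideviation.** Let $\rho(X)=\mathbb EX+\vartheta\,\mathbb E(X-\mathbb EX)_+$ with $0<\vartheta\le1$. For $X=\pm2$ with equal probabilities, the three risks in (8) tend to $\vartheta$, $1+\vartheta$ and $1+3\vartheta/2$. Hence $D_+(X)=\vartheta/2$.

**The worse of two ES criteria.** Let $\rho=\max\{\mathrm{ES}_{0.9},\ (\mathbb E+\mathrm{ES}_{0.99})/2\}$. For the indicator $X$ of an event of probability $0.1$, Lemma 12 gives $D_+(X)=0.45$. Sharing is thus an optimal nonadaptive design for each criterion separately, but not for their maximum.

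**Credit is generic.** Give the risk measures the metric $\sup_{\mathbb E|X|\le1}|\rho(X)-\rho'(X)|$. For fixed $X$, the quantities (8) are nonnegative, affine in $\rho$ and continuous in this metric. The measures that give credit therefore form an open set. The set is dense, because any mixture with positive weight on an expectile belongs to it.

**Size of the effect.** For $p=1.4$, $r=\infty$ and $K=n$, the regrets are as follows, up to logarithms.

| | Synchronized | Independent | Anchored |
|---|---|---|---|
| ES | $n^{-1/2}$ | $n^{-7/17}$ | $n^{-1/2}$ |
| Expectile | $n^{-2/7}$ | $n^{-7/17}$ | $n^{-1/2}$ |

## 6 Related Work

**Shared inputs.** The closest work is Zhong (2026). We take from it the class (3), the exponent $\gamma$, the Hölder bound on relative truncation bias, and the tilted-uniform family used in Appendix E. That paper treats ES. It remarks that synchronization can reduce the number of distinct inputs, and Theorem 3 shows when this changes the rate. Saad et al. (2023) exploit joint observations in selection by means.

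It is classical that common random numbers can increase variance through negative correlation (Wright & Ramsay, 1979; Glasserman & Yao, 1992). They can also worsen prediction of a response surface (Chen et al., 2012), and Pearce et al. (2022) choose between old and new seeds in a Gaussian model. Our reversal concerns minimax exponents for selection. It occurs even when the models differ by a bounded amount on every input.

**Two-phase designs and imputation.** The anchored layout is two-phase sampling (Neyman, 1938). It also underlies multifidelity estimation of distribution functions (Han et al., 2023). Cowen-Breen et al. (2026) optimize joint sampling for linear functions of means with known covariance. Borrowing a residual from a nearby record is a form of hot-deck imputation (Schenker & Taylor, 1996), and comparing experiments by simulation goes back to Le Cam (1964). What is new here is the finite-sample simulation bound, uniform over reference laws and risk measures, and the minimax optimality that follows from it.

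**Estimation of risk measures.** Bartl & Tangpi (2020) and Prashanth & Bhat (2022) bound the error of plug-in risk estimates from a given sample. The rare-atom lower bound with exponent $\kappa$ is standard for means (Devroye et al., 2016). We show when it survives even though all models share the atom. Our adaptive upper bounds use median elimination (Even-Dar et al., 2006).

## 7 Scope and Conclusion

Shared inputs are the efficient way to learn how models differ. Under a nonlinear criterion, the ranking can also depend on the tail that the models have in common. Spending half the budget on the reference alone supplies that information, and Theorem 1 shows that little more can be gained from any other design.

**Limitations and future work.** All comparisons are worst-case statements for fixed candidates, independent rows and known moment bounds. Risk measures that are not finite on $L^1$ are excluded. For irregular measures without credit, we only bound $S$ between the two columns of Theorem 3. For those measures we also leave open the logarithm in (4) at $r=2$ and the factor $\sqrt{\log K}$ in the adaptive comparison.

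## A Reader's Guide and Proof Map

Appendix B contains the lemmas used by both simulations.

| Claim | Upper bound | Lower bound |
|---|---|---|
| (4), (5) and Theorem 2 | Appendix C | Appendix E |
| (6) and (7) | Appendix D | Appendix E |
| Theorem 3 | Appendices F.2 and F.3 | Appendices E and F.1 |

We enlarge $C_0$ whenever $\log K/n$ must be small. Put $\sigma(t):=\min\{1,(2/|t|)^{p/2}\}$. Under (3) we have $\|L_j\|_p\le2$, so $\mathbb P(|L_j|\ge|t|)\le\sigma(t)^2$.

The concentration tools are standard (Boucheron et al., 2013). We use the following form of Bernstein's inequality. Suppose each of $\bar Y_1,\dots,\bar Y_K$ averages $m$ independent centered variables with variance at most $v$ and modulus at most $h$. Then

$$\mathbb E\max_j|\bar Y_j|\lesssim\sqrt{v\log(2K)/m}+h\log(2K)/m.\tag{10}$$

## B Shared Technical Lemmas

### B.1 Selection from a Simulated Table

**Lemma 4 (Stop-loss continuity).** *For integrable laws, $|\rho(\mu)-\rho(\nu)|\le\Lambda\operatorname{sl}(\mu,\nu)$.*

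*Proof.* For $0\le u<1$, the formula of Rockafellar & Uryasev (2002) gives $\int_u^1Q_\mu=\inf_t\{(1-u)t+\Pi_\mu(t)\}$. This quantity is $1$-Lipschitz in $\operatorname{sl}$. Each $\varphi\in\Phi$ is almost everywhere the distribution function of a measure $\omega$ on $[0,1)$ of mass at most $\Lambda$. Then $\rho_\varphi(\mu)=\int(\int_u^1Q_\mu)\,\omega(du)$ is $\Lambda$-Lipschitz. Take the supremum over $\varphi$. □

**Lemma 5 (Transfer).** *Suppose that, for every $P\in\mathcal P$, a procedure turns the data of a design into $N$ rows. Suppose that, given a sigma-field $\mathcal F$, these rows are i.i.d. with law $\widetilde P$. Let $\mathcal G\in\mathcal F$ be an event on which $\widetilde P$, with all losses divided by a constant $\lambda$, belongs to $\mathcal P$. If*

$$\mathbb P(\mathcal G^c)+\mathbb E\big[\mathbf 1_{\mathcal G}\max_{j\ge1}\operatorname{sl}(\widetilde P_j,P_j)\big]\le\Delta,$$

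*then the design has minimax regret at most $\lambda S(N)+2\Lambda\Delta$.*

*Proof.* Divide the rows by $\lambda$ and apply a selector with worst-case regret at most $S(N)+\zeta$. On $\mathcal G$, its conditional expected regret under $\widetilde P$ is at most $\lambda(S(N)+\zeta)$. By Lemma 4, the regret of any index under $P$ is larger by at most $2\Lambda\max_j\operatorname{sl}(\widetilde P_j,P_j)$. On $\mathcal G^c$ the regret is at most $2\Lambda$. Let $\zeta\downarrow0$. □

### B.2 Two Maximal Inequalities

**Lemma 6 (Nonnegative sums).** *Let $\xi_{ij}\in[0,h]$ be independent over $i$, with $\sum_i\mathbb E\xi_{ij}\le1$ for each $j\le K$. Then*

$$\mathbb P\Big(\max_j\sum_i\xi_{ij}>2+y\Big)\le Ke^{-y/h},\qquad \mathbb E\max_j\sum_i\xi_{ij}\le2+h\log K.$$

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\exp(\sum_i\xi_{ij}/h)\le e^{2/h}$. Sum over $j$ and apply Markov's or Jensen's inequality. □

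Define $f_t(y,z):=(y+z-t)_+-(y-t)_+$, so that $\Pi_{P_j}(t)-\Pi_{P_0}(t)=\mathbb Ef_t(L_0,L_j-L_0)$.

**Lemma 7 (Stop-loss increments).** *Let $(X_i,Z_{i1},\dots,Z_{iK})$ be independent over $i$, with $|Z_{ij}|\le b$. Let $0\le w_i\le w$ be constants with $\sum_iw_i\mathbb EZ_{ij}^2\le1$ for every $j$. Then*

$$\mathbb E\max_j\sup_t\Big|\sum_iw_i\{f_t(X_i,Z_{ij})-\mathbb Ef_t(X_i,Z_{ij})\}\Big|\lesssim\sqrt{w\log(2K)}+wb\log(2K).$$

*No condition is placed on the laws of the $X_i$.*

*Proof.* By Gaussian symmetrization, the left side is at most $\sqrt{2\pi}\,\mathbb E\max_j\sup_t|G_j(t)|$. Here $G_j(t)=\sum_ig_iw_if_t(X_i,Z_{ij})$ and the $g_i$ are independent standard normal variables. Condition on the data and put

$$\omega_j^2=\sum_iw_i^2Z_{ij}^2,\qquad V_j(t)=\sum_iw_i^2|Z_{ij}|\,|f_t(X_i,Z_{ij})|\in[0,\omega_j^2].$$

The function $f_t(y,z)$ has the sign of $z$, and its modulus decreases from $|z|$ to $0$ as $t$ increases. Therefore

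$$\mathbb E_g(G_j(t)-G_j(t'))^2\le|V_j(t)-V_j(t')|,\qquad G_j(\infty)=0.$$

The Sudakov–Fernique comparison with Brownian motion at times $V_j(t)$ gives $\mathbb E_g\sup_t|G_j(t)|\le2\omega_j$. Each $G_j(t)$ has variance at most $\omega_j^2$, so Gaussian concentration gives

$$\mathbb E_g\max_j\sup_t|G_j(t)|\le\big(2+\sqrt{2\log K}\big)\max_j\omega_j.$$

Finally, Lemma 6 gives $\mathbb E\max_j\omega_j^2\le w(2+wb^2\log K)$. □

### B.3 Rank Cells

Let $X$ have distribution function $F$, and attach to it an independent uniform variable $V$. The *rank* $U=F(X-)+V\{F(X)-F(X-)\}$ is uniform, and $X=Q_X(U)$ almost surely. Ranks are unobserved. Their order is observed, because it almost surely agrees with the lexicographic order of the pairs $(X,V)$.

Take $Js-1$ i.i.d. rows containing $X$, where $J,s\ge2$. Let $a_k$ be the $(ks)$th smallest rank, with $a_0=0$ and $a_J=1$. The *cells* are $I_k=(a_{k-1},a_k]$, with lengths $p_k$. The cell of a new draw is observable. Each cell contains $s-1$ rows besides the boundary rows, and we call these its *donors*.

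**Lemma 8 (Rank cells).**

1. *Given $(a_k)$, the donors are independent. Those of cell $k$ have the law of a row conditioned on $U\in I_k$.*
2. *$a_k$ has mean $v=k/J$ and variance $v(1-v)/(Js+1)$.*
3. *The event $\mathcal C=\{1/(2J)\le p_k\le2/J\text{ for all }k\}$ has probability at least $1-2Je^{-s/8}$.*

*Proof.* The first claim is the usual conditioning property of uniform order statistics, with the donors of each cell listed in sampling order. The second holds because $a_k$ is $\mathrm{Beta}(ks,(J-k)s)$. Each $p_k$ has the law of $a_1$, so $\mathbb P(p_k>y)=\mathbb P(\mathrm{Bin}(Js-1,y)<s)$. At $y=2/J$ and $y=1/(2J)$, the binomial Chernoff bounds give failure probabilities at most $e^{-s/8}$ and $e^{-s/6}$. □

## C Anchored Upper Bound

**Proposition 9 (Simulation from the anchored design).** *Let $P_0$ be any integrable law, and suppose $\max_j\|L_j-L_0\|_r\le1$. Let $K\ge8$, $n\ge C_0\log K$ and $\varepsilon=\sqrt{\ell/n}$. From the anchored data one can produce $N$ conditionally i.i.d. rows with law $\widetilde P$, where $\widetilde P_0=P_0$. There is an event $\mathcal G$, determined by the complete rows and their ranks, such that*

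$$\mathbb P(\mathcal G^c)+\mathbb E\big[\mathbf 1_{\mathcal G}\max_j\operatorname{sl}(\widetilde P_j,P_j)\big]\le C\varepsilon.$$

*On $\mathcal G$, the differences under $\widetilde P$ have $L^r$ norm at most $\lambda$. The constants $C_0,C,\lambda$ depend only on $r$, and $\lambda=1$ if $r=\infty$.*

*Proof.* **Parameters.** Let $r'=r/(r-1)\in[1,2]$, $\delta=\varepsilon^{r'}$ and $b=\varepsilon/\delta\le1/\varepsilon$. For finite $r$ we have $b^r=1/\delta$, and for $r=\infty$ we have $b=1$. For some $c_r>0$,

$$n\delta\ge c_r\log(K/\varepsilon).\tag{11}$$

Indeed, if $r=2$, then $n\delta=\log(Kn)$ and $1/\varepsilon\le n$. If $r>2$, then

$$n\delta=\varepsilon^{-(2-r')}\log K\ge\{1+(2-r')\log(1/\varepsilon)\}\log K.$$

Set $A=\max\{8,96/c_r\}$, $J=\lceil1/(A\delta)\rceil$ and $s=\lfloor n/J\rfloor$. For large $C_0$ we have $A\delta<1$. Since $n\delta\ge1$, it follows that

$$2\le J\le2/(A\delta),\qquad s\ge An\delta/4\ge2,\qquad J(s-1)\ge n/2.$$

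**Construction.** Form rank cells from $Js-1$ complete rows, using $X=L_0$. For donor $i$, let $X_i$ be its reference loss, and let $Z_{ij}$ be its difference $L_j-L_0$ clipped to $[-b,b]$. For each of the $N$ further reference losses $X$, draw a donor $i$ uniformly from the cell of $X$ and output

$$(X,\ X+Z_{i1},\ \dots,\ X+Z_{iK}).$$

Given the complete rows and their ranks, these outputs are i.i.d., and their reference marginal is $P_0$. A donor $i$ in cell $k$ is used with probability $w_i=p_k/(s-1)$. On $\mathcal C$ we have $w_i\le4/n$. By Lemma 8 and (11),

$$\mathbb P(\mathcal C^c)\le2\varepsilon^{-2}e^{-An\delta/32}\le2\varepsilon.$$

Write $Z_j$ for the clipped difference under $P$. For bounded $g$, Lemma 8(1) gives

$$\mathbb E\Big[\sum_iw_i\,g(X_i,Z_{ij})\,\Big|\,(a_k)\Big]=\mathbb Eg(L_0,Z_j).\tag{12}$$

**Class membership.** If $r=\infty$, the simulated differences are bounded by one, and we take $\mathcal G=\mathcal C$. If $r<\infty$, their $r$th moments are $\sum_iw_i|Z_{ij}|^r$. Given $(a_k)$ in $\mathcal C$, the summands are independent and at most $4/(n\delta)$. Their total mean is at most one by (12). By Lemma 6, all $K$ moments are at most $2+A$ except with probability $Ke^{-An\delta/4}\le\varepsilon$. Let $\mathcal G$ be the intersection of this event with $\mathcal C$, and put $\lambda=(2+A)^{1/r}$.

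**Accuracy.** Let $Q$ be the quantile function of $P_0$. Then

$$\widetilde h_j(t):=\Pi_{\widetilde P_j}(t)-\Pi_{P_0}(t)=\sum_k\frac1{s-1}\sum_{i\text{ in cell }k}\int_{I_k}f_t(Q(u),Z_{ij})\,du.$$

We compare this with $\widehat h_j(t):=\sum_iw_if_t(X_i,Z_{ij})$. For $|z|\le b$, the map $y\mapsto f_t(y,z)$ is $1$-Lipschitz and is constant on each side of $[t-b,t+b]$. Let $Q^t$ be $Q$ clipped to that interval. For $u\in I_k$ and a donor $i$ of cell $k$, the difference $|f_t(Q(u),Z_{ij})-f_t(X_i,Z_{ij})|$ is at most the oscillation of $Q^t$ on $I_k$. Since $Q^t$ is monotone, these oscillations sum to at most $2b$. On $\mathcal C$, therefore,

$$\|\widetilde h_j-\widehat h_j\|_\infty\le2b\max_kp_k\le4Ab\delta=4A\varepsilon.$$

Next, condition on $(a_k)$ in $\mathcal C$. By (12) and Lemma 7 with $w=4/n$,

$$\mathbb E\Big[\max_j\sup_t|\widehat h_j(t)-\mathbb Ef_t(L_0,Z_j)|\,\Big|\,(a_k)\Big]\lesssim\varepsilon+b\varepsilon^2\le2\varepsilon.$$

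Finally, $f_t$ is $1$-Lipschitz in $z$. Clipping thus changes $\mathbb Ef_t(L_0,L_j-L_0)$ by at most $\mathbb E(|L_j-L_0|-b)_+$. This is at most $b^{1-r}=\varepsilon$ for finite $r$, and it is zero for $r=\infty$. Adding the three errors proves the claim. □

Lemma 5 now gives (4). The proof of that lemma applies unchanged to the class of Theorem 2. There $\widetilde P_0=P_0\in\mathcal Q$ and $\lambda=1$, which gives the upper bound in Theorem 2.

## D Independent Upper Bound

Put $\varepsilon=\sqrt{\log K/n}$, $T=\varepsilon^{-2/d}$ and $\Delta=T^{-a}=(\log K/n)^\gamma$. Since $d-1-a=1-p/r>0$,

$$T^{1-p/2}\varepsilon=\Delta,\qquad T\varepsilon^2\le\Delta.\tag{13}$$

Let $\bar P=(K+1)^{-1}\sum_{j=0}^KP_j$.

**Proposition 10 (Simulation from unpaired samples).** *Let $P\in\mathcal P$, $K\ge8$ and $n\ge C_0\log K$. Suppose we have $n$ draws from each $P_j$ and $2N$ draws from $\bar P$, all independent. Then the hypotheses of Lemma 5 can be met with $\lambda=5$ and error $C\Delta$.*

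*Proof.* **Target displacement.** Let $Q_j$ and $\bar Q$ be the quantile functions of $P_j$ and $\bar P$, and put $\Gamma_j=Q_j-\bar Q$. Both quantile functions have $L^p(0,1)$ norm at most $2$. For an independent uniform index $I$, the pair $(L_I,L_j)$ couples $\bar P$ and $P_j$ with $\|L_I-L_j\|_r\le2$. The quantile coupling minimizes this norm, even without marginal $r$th moments (Zhong, 2026, proof of Proposition 2). Hence $\|\Gamma_j\|_r\le2$.

Write $[y]$ for $y$ clipped to $[-T,T]$, and put $\Gamma_j^T=[Q_j]-[\bar Q]$. Both $|\Gamma_j^T|$ and $|\Gamma_j-\Gamma_j^T|$ are at most $|\Gamma_j|$. The second vanishes outside a set of measure at most $2(2/T)^p$. Hölder's inequality gives

$$\|\Gamma_j^T\|_r\le2,\qquad\|\Gamma_j-\Gamma_j^T\|_1\lesssim\Delta.\tag{14}$$

**A first estimate.** Let $J=\lceil T^{1+a}\rceil$ and $s=\lfloor N/J\rfloor$. Since $N\ge T^d$, for large $C_0$ we have $s\ge T^{1-p/r}/4\ge2$ and $Js\ge N/2$. Form rank cells from $Js-1$ draws of $\bar P$, and take $\mathcal G=\mathcal C$. Lemma 8 gives $\mathbb P(\mathcal G^c)\lesssim\Delta$.

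Let $x_k$ be the value of the first donor in cell $k$. Let $\widehat F_j$ be the empirical distribution function of the sample from $P_j$, and let $y_{jk}$ be its lower $k/J$ quantile. Define the step function

$$\widehat z_j(u)=[y_{jk}]-[x_k],\qquad u\in I_k.$$

By monotonicity of $\bar Q$, on $\mathcal G$ we have $\sum_k\int_{I_k}|[x_k]-[\bar Q(u)]|\,du\le4T/J$.

The step function equal to $y_{jk}$ on $I_k$ is nondecreasing. It is at most $t$ on a set of measure $a_{k_j(t)}$, where $k_j(t)=\lfloor J\widehat F_j(t)\rfloor$. Let $F_j$ be the distribution function of $P_j$. Computing the area between two monotone graphs by horizontal slices gives, on $\mathcal G$,

$$\|\widehat z_j-\Gamma_j^T\|_1\le\frac{4T}J+\int_{-T}^T|a_{k_j(t)}-F_j(t)|\,dt.\tag{15}$$

Fix $t$. Put $v_j=k_j(t)/J$ and $e=\max_j|v_j-F_j(t)|$. Since $F_j(t)(1-F_j(t))\le\sigma(t)^2$, inequality (10) gives

$$\mathbb Ee\lesssim\sigma(t)\varepsilon+\varepsilon^2+1/J.$$

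The cells are independent of the candidate samples, and $v_j(1-v_j)\le\sigma(t)^2+e$. Condition on those samples and bound a maximum by the square root of a sum of squares. Lemma 8(2) gives

$$\mathbb E\big[\max_j|a_{k_j(t)}-v_j|\ \big|\ (\widehat F_j)\big]\le\sqrt{\frac{2K(\sigma(t)^2+e)}N}\lesssim\frac{\sigma(t)}{\sqrt n}+e+\frac1n.$$

Insert these bounds in (15). Since $\int_{-T}^T\sigma\lesssim T^{1-p/2}$, relation (13) yields

$$\mathbb E\big[\mathbf 1_{\mathcal G}\max_j\|\widehat z_j-\Gamma_j^T\|_1\big]\lesssim T^{1-p/2}\varepsilon+T\varepsilon^2+T/J\lesssim\Delta.\tag{16}$$

**Projection.** Identify step functions with vectors in $\mathbb R^J$. Let $\widetilde z_j$ be a measurably chosen minimizer of $\sum_k|z_k-\widehat z_{jk}|$ subject to $(J^{-1}\sum_k|z_k|^r)^{1/r}\le3$. For $r=\infty$, use the maximum norm. This vector is computable from the data. On $\mathcal G$ we have $\|\widetilde z_j\|_r\le3\sqrt2\le5$.

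Let $z_j^*$ be the vector of cell averages of $\Gamma_j^T$. By Jensen's inequality and (14), its normalized norm is at most $2\sqrt2$ on $\mathcal G$, so it is feasible. Using $1/(2J)\le p_k\le2/J$ and Jensen's inequality again,

$$\|\widetilde z_j-\widehat z_j\|_1\le\frac2J\sum_k|z^*_{jk}-\widehat z_{jk}|\le4\|z_j^*-\widehat z_j\|_1\le4\|\Gamma_j^T-\widehat z_j\|_1.\tag{17}$$

**The table.** For each of $N$ unused draws $X$ from $\bar P$, find its cell $k$ and output $(X,X+\widetilde z_{1k},\dots,X+\widetilde z_{Kk})$. These rows are conditionally i.i.d. On $\mathcal G$, their law satisfies (3) after division by $5$. For uniform $U$, the variable $\bar Q(U)+\widetilde z_j(U)$ has law $\widetilde P_j$, while $\bar Q(U)+\Gamma_j(U)$ has law $P_j$. Hence $\operatorname{sl}(\widetilde P_j,P_j)\le\|\widetilde z_j-\Gamma_j\|_1$. Now apply (14), (16) and (17). □

**Proof of (6).** Reserve $n$ observations per model. To obtain $2N$ draws from $\bar P$, draw $2N$ independent uniform labels in $\{0,\dots,K\}$ and take an unused observation of each labelled model. With an unlimited supply, this gives exactly the data of Proposition 10.

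Each label count has mean $2n$. The remaining $3n$ observations per model therefore suffice except with probability at most $(K+1)e^{-n/6}\lesssim1/n\le\Delta$. On that event, select arbitrarily. This adds $O(\Lambda\Delta)$ to the bound of Lemma 5. □

## E Lower Bounds for Every Risk Measure

For $0<\eta\le1/2$, let $\xi$ be uniform on $[0,1]$, and define $\xi_\eta\in[0,1]$ by

$$\xi=\xi_\eta+\eta\,\xi_\eta(1-\xi_\eta).$$

Then $\xi_\eta$ has density $1+\eta(1-2u)$, and $\mathbb E(\xi-\xi_\eta)=\eta/6$. The chi-squared bound shows that the Kullback–Leibler divergence between the two laws is at most $\eta^2$ in each direction. This family is from Zhong (2026, Appendix G.2).

We use Fano's inequality in the following form. If $K\ge8$ laws have average divergence at most $(\log K)/8$ from a common law, then every test among them has average error at least $1/2$.

**Proposition 11.** *Let $K\ge8$ and $n\ge C_0\log K$. Then $\mathfrak R_{\rm fix}(n)\ge(c/\Lambda)\sqrt{\log K/n}$ and $\mathfrak R_{\rm ad}(n)\ge(c/\Lambda)n^{-1/2}$, with universal constants. Both bounds hold for any fixed integrable reference law, with differences bounded by one. Over $\mathcal P$, we also have $\mathfrak R_{\rm ind}(n)\ge c(\log K/n)^\gamma$, where $C_0$ depends on $(\Lambda,p,r)$.*

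*Proof.* **Arbitrary designs.** Let the differences $L_j-L_0$ be independent of each other and of $L_0$. Under the null law they are all uniform on $[0,1]$. Under hypothesis $v$, the $v$th difference has the law of $\xi_\eta$.

The event $E=\{\min(\xi_\eta,1-\xi_\eta)<1/(8\Lambda)\}$ has probability at most $1/(2\Lambda)$. Outside it, $\xi-\xi_\eta\ge w:=\eta/(16\Lambda)$. Therefore

$$\rho(L_0+\xi)\ge\rho(L_0+\xi_\eta+w-w\mathbf 1_E)\ge\rho(L_0+\xi_\eta)+w/2.$$

Under hypothesis $v$, every choice other than $v$ has regret at least $\eta/(32\Lambda)$.

Reveal the reference entry of each touched row for free, and let $N_v$ count the evaluations of candidate $v$. For a nonadaptive design, condition on its random seed. The divergence of hypothesis $v$ from the null is at most $N_v\eta^2$, whose average over $v$ is at most $2n\eta^2$. Take $\eta^2=\log K/(16n)$ and apply Fano's inequality.

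For an adaptive design, the chain rule bounds the divergence of the null from hypothesis $v$ by $\eta^2\mathbb E_{\rm null}N_v$. By Pinsker's and Jensen's inequalities, the average probability of correct selection is at most $1/K+\eta\sqrt n$. Take $\eta=1/(4\sqrt n)$.

**Independent evaluation.** Use $T$ from Appendix D. Put $\pi=T^{-p}$ and $\eta=T^{p/r-1}/4$, and let $B$ be Bernoulli$(\pi)$, independent of $\xi$. Under hypothesis $v$, set

$$L_v=BT(1+\xi_\eta)/2,\qquad L_j=BT(1+\xi)/2\quad(0\le j\le K,\ j\ne v).$$

Then $\|L_0\|_p\le1$ and $\|L_v-L_0\|_r\le\pi^{1/r}T\eta\le1$. The divergence from the untilted experiment is at most $n\pi\eta^2=(\log K)/16$.

Every $\varphi\in\Phi$ satisfies $1\le\varphi(u)+\Lambda(1-u)$, so $\varphi(u)\ge1/2$ for $u\ge1-1/(2\Lambda)$. For large $C_0$ we have $\pi\le1/(2\Lambda)$. The quantile functions of $L_v$ and $L_0$ agree below $1-\pi$ and are ordered above it. By (2),

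$$\rho(L_0)-\rho(L_v)\ge\tfrac12\mathbb E(L_0-L_v)=T^{-a}/96.$$

Fano's inequality finishes the proof. □

**Completion of Theorems 1 and 2.** Any design with at most $N$ evaluations, adaptive or not, can be run on $N$ complete rows by assigning the next unused row to each new input. Its minimax regret is therefore at least $S(N)$. Together with Proposition 11, this gives (5), (7) and the lower bound in Theorem 2. □

## F Explicit Rates

### F.1 The Lower Bound from Credit

Put $m_+(\varphi)=\varphi(1-)$, $m_-(\varphi)=-\varphi(0+)$ and $M_\pm=\sup_{\varphi\in\Phi}m_\pm(\varphi)$.

**Lemma 12 (Formula for the credit).** *For any representation (2) and any bounded $X$, we have $\rho(\pm H_\pi)\to M_\pm$ and*

$$D_\pm(X)=\inf_{\varphi\in\Phi}\big\{[\rho(X)-\rho_\varphi(X)]+[M_\pm-m_\pm(\varphi)]\big\}.\tag{18}$$

*Moreover, for $0\le\eta\le1$,*

$$\rho(X\pm\eta H_\pi)\le\rho(X)+\eta\{M_\pm-D_\pm(X)\}.\tag{19}$$

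*Proof.* Subadditivity of $\rho_\varphi$ and monotonicity of $\varphi$ give

$$\rho_\varphi(X\pm\eta H_\pi)\le\rho_\varphi(X)+\eta\,m_\pm(\varphi).\tag{20}$$

For small $\pi$, the quantile function of $X+H_\pi$ is $Q_X(u/(1-\pi))$ for $u<1-\pi$ and is $1/\pi+O(1)$ for $u>1-\pi$. The case $X-H_\pi$ is symmetric. For fixed $\varphi$ and $\eta=1$, bound (20) thus becomes an equality in the limit. Consequently

$$\rho(X\pm H_\pi)\to\sup_\varphi\{\rho_\varphi(X)+m_\pm(\varphi)\}.$$

Applying this to $X$ and to $0$ gives the first two claims.

The right side of (20) equals $\rho(X)+\eta M_\pm$ minus the first bracket in (18) and minus $\eta$ times the second. Both brackets are nonnegative and $\eta\le1$, so the amount subtracted is at least $\eta D_\pm(X)$. This gives (19). □

**Proposition 13.** *If $\rho$ gives credit, then $S(m)\ge c\,m^{-\kappa}$ for all $m\ge1$ and $K\ge2$, with $c=c(\rho,p)>0$.*

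*Proof.* Fix a sign and a bounded $X$ with $D:=D_\pm(X)>0$, and write $M=M_\pm$. Put $\pi=1/(2m)$ and $\eta=\pi^\kappa$, so that $\|\eta H_\pi\|_p=1$. Consider two laws. Under the first, $L_0=0$. Under the second, $L_0=\pm\eta H_\pi$. Under both,

$$L_1=L_0+X-\rho(X),\qquad L_j=L_0-\eta D/4\quad(j\ge2).$$

Under the first law, candidate $1$ has regret $\eta D/4$. Under the second, (19) gives $\rho(L_1)\le\eta(M-D)$. For large $m$, Lemma 12 also gives $\rho(L_j)\ge\eta(M-D/2)-\eta D/4$ for $j\ge2$. Each of these candidates then has regret at least $\eta D/4$.

The two tables of $m$ rows can be coupled to agree with probability at least $1-m\pi=1/2$. Any selector therefore has expected regret at least $\eta D/16$ under one of the laws. The differences are bounded uniformly in $m$, so a fixed rescaling places both laws in $\mathcal P$. Small $m$ are covered because $S$ is nonincreasing. □

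### F.2 Two Estimators

**Lemma 14.** *In each case below there are scores $v_1,\dots,v_K$ with the following property. For any nonempty set $\mathcal A$ of candidates and any $m\ge1$, evaluating $\mathcal A$ and the reference on $m$ shared inputs gives estimates with*

$$\mathbb E\max_{j\in\mathcal A}|\widehat v_j-v_j|\lesssim\varepsilon,\qquad\varepsilon:=\sqrt{\log(2|\mathcal A|)/m}.\tag{21}$$

*(a) For any $\rho$, the scores are built from $M$ reference draws and satisfy $\mathbb E\max_j|v_j-\rho(P_j)|\lesssim M^{-\kappa}$. The draws may come from the same $m$ rows. If they are separate, (21) holds conditionally on them.*

*(b) For regular $\rho$ without credit, the scores are deterministic, and $v_j-\rho(P_j)$ does not depend on $j$.*

*Proof.* (a) For a function $h$ at finite uniform distance from some $\Pi_\mu$, define

$$\bar\rho(h)=\inf_\mu\{\rho(\mu)+\Lambda\|h-\Pi_\mu\|_\infty\}.$$

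By Lemma 4, $\bar\rho$ is finite and $\Lambda$-Lipschitz, and $\bar\rho(\Pi_\mu)=\rho(\mu)$. Let $\widehat P_0$ be the empirical law of the $M$ draws. Put $h_j=\Pi_{P_j}-\Pi_{P_0}$. Let $\widehat h_j(t)$ be the average of $f_t(L_0,Z_j)$ over the $m$ rows, where $Z_j$ is $L_j-L_0$ clipped at $\pm1/\varepsilon$. Define

$$v_j=\bar\rho(\Pi_{\widehat P_0}+h_j),\qquad\widehat v_j=\bar\rho(\Pi_{\widehat P_0}+\widehat h_j).$$

Then $|\widehat v_j-v_j|\le\Lambda\|\widehat h_j-h_j\|_\infty$. The clipping bias is at most $\varepsilon$, so Lemma 7 gives (21).

Also $|v_j-\rho(P_j)|\le\Lambda\operatorname{sl}(\widehat P_0,P_0)$ for every $j$. The stop-loss distance is at most the $L^1$ distance between distribution functions. Splitting the integral at $|t|=M^{1/p}$ gives

$$\mathbb E\operatorname{sl}(\widehat P_0,P_0)\le\int\min\{2\sigma(t)^2,\ \sigma(t)/\sqrt M\}\,dt\lesssim M^{-\kappa}.$$

(b) We first reduce to spectra with common endpoint values. By Helly's theorem, the closure of $\Phi$ in $L^1(0,1)$ is compact. Suppose $\varphi_k\to\varphi$ and, along a subsequence, $\varphi_k(1-)\to c$. Then (9) gives $|\varphi(u)-c|\le C_\Phi\sqrt{1-u}$ almost everywhere, so $c=\varphi(1-)$. The same argument applies at zero. We may thus assume that $\Phi$ is compact and that $m_\pm$ are continuous on it.

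The infimum in (18) is now attained. Since $D_+\equiv0$, each bounded $X$ has a maximizing spectrum with $m_+(\varphi)=M_+$. The compact set of spectra with $m_+=M_+$ therefore represents $\rho$ on bounded losses, and by continuity on $L^1$. Repeat this argument for $D_-$ within that set. We obtain a representation in which all spectra have the same values $c_+=\varphi(1-)$ and $c_-=\varphi(0+)$.

Put $\psi(y)=c_+y_+-c_-(-y)_+$. Let $\tau_j(t)$ be $\mathbb P(L_j>t)$ for $t\ge0$ and $\mathbb P(L_j\le t)$ for $t<0$, so that $\tau_j\le\sigma^2$. Fubini's theorem gives

$$\rho(P_j)=\mathbb E\psi(L_j)+\sup_{\varphi}\int_{\mathbb R}g_{\varphi,t}(\tau_j(t))\,dt,\tag{22}$$

where

$$g_{\varphi,t}(y)=\int_{1-y}^1(\varphi-c_+)\quad(t\ge0),\qquad g_{\varphi,t}(y)=-\int_0^y(\varphi-c_-)\quad(t<0).$$

By (9), $g_{\varphi,t}$ is $C_\Phi\sigma(t)$-Lipschitz on $[0,\sigma(t)^2]$.

Take $v_j=\rho(P_j)-\mathbb E\psi(L_0)$. The variable $\psi(L_j)-\psi(L_0)$ has second moment at most $\Lambda^2$. Estimate its mean by averaging after clipping at $\pm1/\varepsilon$. The bias is at most $\Lambda^2\varepsilon$, so (10) bounds the expected maximum error by $O(\varepsilon)$.

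Estimate the second term of (22) by substituting $\widehat\tau_j$, the minimum of the empirical tail and $\sigma^2$. By (10),

$$\mathbb E\max_j|\widehat\tau_j(t)-\tau_j(t)|\lesssim\min\{\sigma(t)^2,\ \sigma(t)\varepsilon+\varepsilon^2\}\le2\sigma(t)\varepsilon.$$

The expected maximum error of this term is thus $O(\varepsilon\int\sigma^2)$. The integral is finite because $p>1$. □

### F.3 Adaptive Elimination and Completion

**Lemma 15.** *Fix scores as in Lemma 14, and let $m\ge1$. An adaptive design with at most $32Km$ further evaluations finds $\hat j$ with $\mathbb E[v_{\hat j}-\min_jv_j]\lesssim m^{-1/2}$.*

*Proof.* In round $t=0,1,\dots$, there are $K_t=\lceil K/2^t\rceil$ active candidates. Pair each with the reference on $m_t=\lceil m(3/2)^t\rceil$ new inputs, and apply Lemma 14 with $|\mathcal A|=1$. Keep the $\lceil K_t/2\rceil$ smallest estimates, and stop when one candidate remains. The cost is at most $\sum_t8Km(3/4)^t=32Km$.

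Let $j^\circ$ have the smallest active score, and put $e_j=|\widehat v_j-v_j|$. If $j^\circ$ is dropped, every retained $j$ satisfies $v_j\le v_{j^\circ}+e_{j^\circ}+e_j$. Average this over the retained candidates. The smallest active score then increases by at most $e_{j^\circ}+(2/K_t)\sum_{j\text{ active}}e_j$. Its conditional expectation is $O(m_t^{-1/2})$ by (21). Sum over $t$. □

**Proof of Theorem 3.** Select the smallest $\widehat v_j$ in Lemma 14, with all candidates in $\mathcal A$. Part (a) with $M=m$ gives

$$S(m)\lesssim\sqrt{\log K/m}+m^{-\kappa}$$

for every $\rho$. Part (b) removes the second term for regular measures without credit. This proves the synchronized upper bounds. Substituting them in (6), applied at $\lfloor n/4\rfloor$, gives the independent upper bounds.

Taking $m=n$ and $M=N$ gives the anchored upper bounds, with no extra logarithm at $r=2$. The anchored design at $\lfloor n/2\rfloor$ costs at most $N$, so it also bounds $\mathfrak R_{\rm fix}(n)$. Lemma 15 with $m=\lfloor n/64\rfloor$ and $M=\lfloor N/2\rfloor$ gives the adaptive upper bounds.

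The synchronized and anchored designs are nonadaptive, with costs $N$ and $2N$. All the lower bounds therefore follow from (5), (7) and, when $\rho$ gives credit, Proposition 13. □
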